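# Stable versus Continuous Wavelet Compression: the Stable Manifold Widths of Besov Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a ball of the Besov space $B^s_{pq}$ in $n$ variables is compressed to $N$ real numbers by continuous maps, the best possible $L_\rho$-error has order $N^{-s/n}$. Cohen, DeVore, Petrova and Wojtaszczyk showed that in $L_2$ this order is also attained by encoders and decoders whose Lipschitz constants do not depend on $N$. Their argument is confined to Hilbert spaces. We prove the same conclusion for every $1\le\rho\le\infty$ and every $s>n(1/p-1/\rho)_+$, with no logarithmic loss.

Theorem 1 (Section 2) gives a uniformly Lipschitz form of the decreasing rearrangement activation of Dechevsky and Tangrand. Theorems 2 and 3 (Section 3) store sparse vectors stably. In Section 4, Theorem 4 reaches the optimal rate up to an arbitrarily small power, and Theorem 5 provides the layers which remove that power. The main result is Theorem 6 in Section 5. Section 6 gives examples, Section 7 contains the proofs, and Section 8 lists what remains open.

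## 1. Introduction

Our aim is to decide whether numerical stability lowers the rate of nonlinear approximation of Besov functions.

Let $K$ be a compact subset of a Banach space $X$. A compression method consists of an encoder $a:K\to\mathbb R^N$ and a decoder $b:\mathbb R^N\to X$. DeVore, Howard and Micchelli [DHM89] required both maps to be continuous. The resulting *manifold widths* of Besov balls in $L_\rho$ have order $N^{-s/n}$ [DKLT93], [S24].

Continuity gives no quantitative control over the effect of noise or rounding. For this reason [CDPW22] introduced the *stable manifold widths*

$$\delta^*_{N,\gamma}(K)_X=\inf\ \sup_{f\in K}\|f-b(a(f))\|_X, \tag{1}$$

where the infimum is over all norms on $\mathbb R^N$ and all $\gamma$-Lipschitz maps $a$ and $b$. These widths serve as the benchmark for stable approximation by neural networks [DHP21].

In a Hilbert space, [CDPW22] bounds (1) by entropy numbers, using the Johnson–Lindenstrauss lemma and Kirszbraun's extension theorem. This determines the widths of Besov balls in $L_2$. Neither tool is available in $L_\rho$ for $\rho\ne2$, and the Banach space estimates of that paper do not give the order with $\gamma$ fixed. The Lipschitz widths of [PW23] constrain only the decoder. Linear projections settle the case $p\ge\rho$. To our knowledge, the case $p<\rho\ne2$ has remained open. We show that the order is $N^{-s/n}$ there as well.

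We start from the wavelet-based networks of Dechevsky and Tangrand [DT22], which do not address (1). We take three ideas from that work:

- selecting coefficients through their decreasing rearrangement;
- using activations of shrinkage type;
- placing the wavelet levels in the width of a layer, so that depth is left free to improve the rate.

The last idea matters here because Lipschitz constants multiply under composition. We can therefore compose only boundedly many general layers, although about $\log N$ wavelet levels are involved.

Let $\Omega=[0,1]^n$, $0<p,q\le\infty$, $1\le\rho\le\infty$, and assume throughout that

$$s>n\max(\vartheta,0),\qquad \vartheta=\frac1p-\frac1\rho. \tag{2}$$

The space $B^s_{pq}(\Omega)$ is defined by the modulus of smoothness $\omega_r(f,t)_p$ with $r=\lfloor s\rfloor+1$, and $K$ is its unit ball. Constants $C$ may depend on the fixed exponents, but never on $N$ or on the number of coefficients.

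Let $V_j$ consist of the functions which, on each dyadic cube of side $2^{-j}$, are polynomials of degree less than $r$ in each variable. Let $P_j$ be the orthogonal projection onto $V_j$. These projections are uniformly bounded on $L_u$ for $1\le u\le\infty$. If $c$ is the vector of coefficients of $v\in V_j$ in the tensor-product Bernstein bases of the cubes, then

$$\|v\|_u\asymp2^{-jn/u}\|c\|_{\ell_u}\quad(0<u\le\infty),\qquad \|v\|_\rho\le C2^{jn\vartheta}\|v\|_p\quad(p\le\rho). \tag{3}$$

Put $\Delta_j=P_{j+1}-P_j$. For a cube $Q$ of level $j$, put $\Delta_Qf=1_Q\Delta_jf$. These are the multiwavelet components of $f$ [A93]. We use the quantity

$$[f]_\sigma=\sup_{j\ge0}2^{j\sigma}\|\Delta_jf\|_p$$

and two standard estimates, which are verified in Section 7:

$$[f]_s\le C\quad(f\in K), \tag{4}$$

$$\|f-P_jf\|_\rho\le C2^{-j(\sigma-n\vartheta)}[f]_\sigma\quad(f\in L_1,\ p\le\rho,\ \sigma>n\vartheta). \tag{5}$$

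## 2. A stable decreasing rearrangement activation

Let $E$ be a normed space and $x\in\ell^M_\rho(E)$. We call $x$ *$k$-sparse* if it has at most $k$ nonzero entries. Let $x_1^*\ge x_2^*\ge\cdots$ be the decreasing rearrangement of the numbers $\|x_i\|$, continued by zeros. For an integer $t\ge1$, let $\|x\|_{(t)}$ be the $\ell_\rho$-norm of $(x_1^*,\dots,x_t^*)$.

Keeping the $t$ largest entries, as in [DT22], is discontinuous. The classical remedy, used in the theory of continuous widths, is soft thresholding at $x^*_{t+1}$. Its Lipschitz constant is at least $t^{1/\rho}$, as the vectors $(1,\dots,1,0)$ and $(1,\dots,1,\varepsilon)$ of length $t+1$ show. We average the threshold over a block of the rearrangement:

$$\lambda_t(x)=\frac1t\sum_{i=t+1}^{2t}x_i^*,\qquad (R_tx)_i=\Big(1-\frac{\lambda_t(x)}{\|x_i\|}\Big)_+x_i .$$

Zero entries are left equal to zero.

**Theorem 1.** *The map $R_t$ has the following properties.*

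1. *$R_tx$ is always $2t$-sparse, and $R_tx=x$ if $x$ is $t$-sparse.*
2. *$\|R_tx-R_ty\|_\rho\le20\|x-y\|_{(t)}$.*
3. *$\|x-R_tx\|_\rho\le t^{-\vartheta}\|x\|_p$ if $p<\rho$.*

Following [DT22], we say that a map on sequences is of *shrinkage type* if it multiplies each entry by a number in $[0,1]$. Here that number may depend on the whole input. A map on functions is of shrinkage type if it acts in this way on the components $\Delta_Qf$. For such a map $\Lambda$,

$$[f-\Lambda f]_\sigma\le[f]_\sigma. \tag{6}$$

Thus the residual is as regular as the input and can be passed to another layer.

## 3. Stable storage of sparse vectors

An activation is not yet an encoder. The positions of the surviving entries are discrete data, and they must also be stored in a Lipschitz manner.

Suppose first that $\rho<\infty$. For $\rho>1$, the *admissible* spaces are the spaces $\ell_\rho^m$. For $\rho=1$, every finite-dimensional normed space is admissible.

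For a map $F$ of a normed space $X$ into itself, write $F\in\mathcal N(W,L)$ if $F=b\circ a$, where $a:X\to Y$ and $b:Y\to X$ are $L$-Lipschitz and $Y$ is admissible of dimension at most $W$. We call $W$ the *width*. We call $F$ *homogeneous* if $a$ and $b$ can be taken positively homogeneous. Three rules follow from the definition.

- **(a)** Composition on either side with Lipschitz maps preserves the width.
- **(b)** The $\ell_\rho$-direct sum of finitely many maps $F_i\in\mathcal N(W_i,L)$ belongs to $\mathcal N(\sum W_i,L)$.
- **(c)** The sum of $m$ such maps on one space belongs to $\mathcal N(\sum W_i,C(m,L))$. So does their *cascade* $F$, defined by
$$\mathrm{id}-F=(\mathrm{id}-F_m)\circ\dots\circ(\mathrm{id}-F_1).$$

For the last assertion, write $F=\sum_iF_i\circ(\mathrm{id}-F_{i-1})\circ\dots\circ(\mathrm{id}-F_1)$. Cascades preserve homogeneity and shrinkage type.

**Theorem 2.** *Let $1\le\rho<\infty$. There is $c=c(\rho)$ such that, for every integer $A\ge1$, the following holds with a constant $C_A=C(A,\rho)$. Let $E$ be admissible, and let $t\ge8$, $k\ge1$ and $M\le kt^A$ be positive integers. Then there is a homogeneous map of shrinkage type*

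$$F\in\mathcal N(C_A\,k\,t^c\dim E,\ C_A)$$

*on $\ell^M_\rho(E)$ such that $x-F(x)$ is $kt^{-A}$-sparse whenever $x$ is $k$-sparse.*

In the uniform norm no entry may be left behind. There we move the whole set of sparse vectors into a small subspace.

**Theorem 3.** *Let $1\le k\le M$ be integers and let $0<\eta\le1$. There is a map $\Phi$ from the $k$-sparse vectors of $\ell_\infty^M$ into a subspace of $\ell_\infty^M$ of dimension at most*

$$C\eta^{-2}k\log_2^5(2M/k)$$

*such that $\Phi-\mathrm{id}$ is $\eta$-Lipschitz. The constant $C$ is absolute.*

The proofs borrow three tools from sparse recovery: polynomial designs [KS64], [D07], iterative thresholding [BD09], and repeated hashing of a residual [GSTV06]. Linear embeddings of sparse vectors into $\ell_\rho$ are studied in [AGR16].

## 4. Wavelet depth versus neural depth

In this section $p<\rho<\infty$. By (2), we can fix numbers

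$$\vartheta<\beta_0<\beta<\sigma/n<s/n. \tag{7}$$

We first group the wavelet levels into boundedly many bands and process the bands in parallel. This loses a small power.

**Theorem 4.** *For every real $m\ge1$ there is a homogeneous map $\Lambda_m\in\mathcal N(Cm,C)$ of shrinkage type on $L_\rho(\Omega)$ such that*

$$\|g-\Lambda_mg\|_\rho\le Cm^{-\beta}[g]_\sigma .$$

To remove the loss, we shall divide $\Omega$ into $N$ cubes and apply a map $\Lambda_m$ on each, with $m$ depending on the cube. The natural choice of $m$ would use the local Besov norm, but that norm is not continuous on $L_\rho$. We use the local $L_\rho$-norm of the current residual instead, and repeat the procedure.

For $\alpha>0$ and $B\ge1$, let $\mathcal G(\alpha,B)$ be the set of all $g=(g_1,\dots,g_N)\in\ell^N_\rho(L_\rho(\Omega))$ satisfying

$$\sum_{l=1}^N[g_l]_\sigma^p\le BN,\qquad \#\{l:\|g_l\|_\rho>\lambda\}\le BN\lambda^{-\alpha}\quad(\lambda\ge1).$$

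**Theorem 5.** *Given $\alpha$ and $B$, there are a constant $C$ independent of $N$ and a map $F\in\mathcal N(CN,C)$ on $\ell^N_\rho(L_\rho(\Omega))$ such that*

$$(\mathrm{id}-F)\,\mathcal G(\alpha,B)\subset\mathcal G(p+p\beta_0\alpha,\ C).$$

Starting from $\alpha=p$, a bounded number of these layers raises the exponent above $\rho$.

## 5. The best rate of stable compression

**Theorem 6.** *Let $0<p,q\le\infty$, $1\le\rho\le\infty$ and $s>n(1/p-1/\rho)_+$. Let $K$ be the unit ball of $B^s_{pq}(\Omega)$. There are positive constants $\gamma_0,c_0,C_0$, depending only on $n,s,p,q,\rho$, such that*

$$c_0N^{-s/n}\le\delta^*_{N,\gamma}(K)_{L_\rho(\Omega)}\le C_0N^{-s/n}\qquad(N\ge1,\ \gamma\ge\gamma_0).$$

*If $\rho<\infty$, the encoder can be taken $\gamma_0$-Lipschitz on all of $L_\rho(\Omega)$. If $1<\rho<\infty$, the norm on $\mathbb R^N$ can in addition be taken to be the $\ell_\rho$-norm.*

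As in [DT22], Bessel potentials carry the result to other orders of smoothness, including singular distributions. In the next statement the spaces are restrictions of the usual Fourier-analytic spaces.

**Corollary 1.** *Let $\mathcal O\subset\mathbb R^n$ be a bounded Lipschitz domain, let $1<\rho<\infty$, and let $s_1,s_0\in\mathbb R$ satisfy $s_1-s_0>n(1/p-1/\rho)_+$. For all sufficiently large $\gamma$, the stable manifold widths of the unit ball of $B^{s_1}_{pq}(\mathcal O)$ in $H^{s_0}_\rho(\mathcal O)$ are $O(N^{-(s_1-s_0)/n})$.*

## 6. Model examples

*Example 1. Bounded variation.* Let $n\ge2$ and $1<\rho<n/(n-1)$. Since $BV\subset B^1_{1\infty}$, the unit ball of $BV$ can be compressed stably in $L_\rho$ at the rate $N^{-1/n}$. Projection onto a single space $V_j$ gives only $N^{-1/n+1-1/\rho}$. None of these spaces $L_\rho$ is a Hilbert space.

*Example 2. The uniform norm.* The unit ball of $H^1(0,1)=B^1_{22}$ has stable widths of order $N^{-1}$ in $L_\infty$. Linear methods cannot improve on $N^{-1/2}$ [P85].

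*Example 3. Measures.* Finite measures belong to $B^0_{1\infty}$. By Corollary 1, measures of total variation at most one can be compressed stably in $H^{-u}_\rho(\mathcal O)$ at the rate $N^{-u/n}$, provided $u>n(1-1/\rho)$.

## 7. Proofs

**Proof of (4) and (5).** By Whitney's estimate, valid for $0<p\le\infty$ [DP88], there are $v_j\in V_j$ with

$$\|f-v_j\|_p\le C\omega_r(f,2^{-j})_p\le C2^{-js}.$$

For $p\ge1$, (4) follows from $\Delta_jf=\Delta_j(f-v_j)$.

For $p<1$, put $w_i=v_{i+1}-v_i$. Since $s>n(1/p-1)$, the series $f-v_j=\sum_{i\ge j}w_i$ converges in $L_1$ by (3). On a cube $Q$ of level $j\le i$,

$$\|\Delta_jw_i\|_{L_p(Q)}\le C|Q|^{1/p-1}\|w_i\|_{L_1(Q)}\le C2^{(i-j)n(1/p-1)}\|w_i\|_{L_p(Q)}.$$

Summing $p$-th powers over $Q$ and $i$ gives (4). For (5), apply (3) to each term of $f-P_jf=\sum_{i\ge j}\Delta_if$. ∎

**Proof of Theorem 1.** The first assertion follows from $x^*_{2t}\le\lambda_t(x)\le x^*_{t+1}$.

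For the second, let $T_k(x)=\sum_{i\le k}x_i^*$. This is a norm, and $t\lambda_t=T_{2t}-T_t$. Hence

$$|\lambda_t(x)-\lambda_t(y)|\le\frac3tT_t(x-y)\le3t^{-1/\rho}\|x-y\|_{(t)}.$$

For fixed $\lambda$, the map $v\mapsto(1-\lambda/\|v\|)_+v$ is $2$-Lipschitz. Indeed, let $\|v\|\ge\|v'\|$, and let $\theta\ge\theta'$ be the two factors. Then

$$\|\theta v-\theta'v'\|\le\|v-v'\|+\big(\theta\|v\|-\theta'\|v'\|\big)\le2\|v-v'\|.$$

The same map is $1$-Lipschitz in $\lambda$. Since $R_tx-R_ty$ has at most $4t$ nonzero entries, its norm is at most $4^{1/\rho}(2+3)\|x-y\|_{(t)}$.

For the third assertion, the entries of $x-R_tx$ have norms $\min(\|x_i\|,\lambda_t(x))$, and $\lambda_t(x)\le t^{-1/p}\|x\|_p$. Therefore

$$\|x-R_tx\|_\rho\le\lambda_t(x)^{1-p/\rho}\|x\|_p^{p/\rho}\le t^{-\vartheta}\|x\|_p.\qquad∎$$

Theorems 2 and 3 use two combinatorial lemmas of a standard kind.

**Lemma 1.** *Let $m\ge1$ and $0<\mu\le1$. There are $d$-element subsets $S_1,\dots,S_m$ of a set with $d^2\le4\mu^{-2}\log_2^2(2m)$ elements such that $|S_i\cap S_{i'}|\le\mu d$ for $i\ne i'$.*

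*Consequently, the matrix $G=(|S_i\cap S_{i'}|/d)$ has unit diagonal, off-diagonal entries in $[0,\mu]$, and rank at most $d^2$.*

*Proof.* Put $h=\lfloor\log_2(2m)\rfloor$ and choose a prime $d\in(h/\mu,2h/\mu]$. Take graphs of polynomials of degree less than $h$ over $\mathbb F_d$. There are $d^h\ge m$ of them, and any two meet in fewer than $h$ points. ∎

Given a partition and a set $S$, call $i\in S$ *crowded* if its cell contains more than $t$ elements of $S$.

**Lemma 2.** *Let $1\le k\le M$ and $t\ge8$ be integers, and put $D=\lceil7+4\log_t(M/k)\rceil$. There are $D$ partitions of $\{1,\dots,M\}$, each having at most $2k$ cells of size at most $\lceil M/k\rceil$, with the following property. If $|S|\le k$, then at most $2k/t$ elements of $S$ are crowded in all $D$ partitions.*

*Proof.* Put $u=\lfloor k/t\rfloor$. If $u=0$, no element can be crowded, so assume $u\ge1$.

Choose maps $h_1,\dots,h_D:\{1,\dots,M\}\to\{1,\dots,k\}$ independently and uniformly. Consider the event that there are $u$-element sets $U_1,\dots,U_D$ and $2u$ indices $i$ with $h_l(i)\in U_l$ for every $l$. Its probability is at most

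$$\binom ku^D\binom M{2u}\Big(\frac uk\Big)^{2uD}\le\Big[\Big(\frac{eu}k\Big)^D\Big(\frac{eM}{2u}\Big)^2\Big]^u\le\Big[t^{3-D/2}\Big(\frac Mk\Big)^2\Big]^u<1.$$

Here we used $e\le\sqrt t$ and $u\le k/t\le2u$. Fix maps for which the event fails.

Each map has at most $u$ fibres containing more than $t$ elements of $S$. So fewer than $2u$ indices lie in such a fibre for every map. Finally, cut each fibre into as few cells of size at most $\lceil M/k\rceil$ as possible. This gives at most $2k$ cells per map and creates no new crowded elements. ∎

**Proof of Theorem 2.** *Step 1: one cell.* We factor $R_t$ on $\ell^m_\rho(E)$. Let $\rho'$ be the conjugate exponent. Put $\kappa=\max(\rho,\rho')$ if $\rho>1$, and $\kappa=1$ if $\rho=1$. Let $T=2t$, and apply Lemma 1 with $\mu=(160T)^{-\kappa}$. Define

$$Ux=d^{-1/\rho}\sum_i1_{S_i}x_i\in E^{d^2},\qquad (U'y)_i=d^{-1/\rho'}\sum_{\xi\in S_i}y_\xi .$$

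Then $U'U=G$. For $4T$-sparse $x$,

$$\|(G-I)x\|_{(T)}\le T^{1/\rho}\mu\|x\|_1\le4T\mu\|x\|_\rho\le\tfrac1{40}\|x\|_\rho. \tag{8}$$

We need an admissible space $Y$ for which

$$\|Ux\|_Y\le2\|x\|_\rho\quad(x\text{ is }4T\text{-sparse}),\qquad \|U'y\|_{(T)}\le2\|y\|_Y\quad(y\in Y). \tag{9}$$

For $\rho=1$, take $Y=E^{d^2}/\ker U'$ with the norm $\|U'y\|_{(T)}$. Then (9) follows from (8).

For $\rho>1$, take $Y=\ell_\rho^{d^2}(E)$. Fix a set $\mathcal I$ of at most $4T$ indices. Split each $S_i$, $i\in\mathcal I$, into the part shared with other sets of this family and the remaining private part.

- The private parts are disjoint. They contribute at most $\|x\|_\rho$ to the norm of $Ux$ when $x$ is supported in $\mathcal I$. By Hölder's inequality, they contribute at most $\|y\|_\rho$ to the norm of $(U'y)|_{\mathcal I}$.
- Each shared part has at most $4T\mu d$ elements. The corresponding contributions are at most $4T\mu^{1/\rho}\|x\|_\rho$ and $4T\mu^{1/\rho'}\|y\|_\rho$.

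This proves (9).

For $y\in Y$, consider the map

$$x\mapsto R_T\big(U'y-(G-I)x\big)$$

on the closed set of $2T$-sparse vectors. By Theorem 1 and (8), it is a contraction with factor $1/2$. Let $b(y)$ be its fixed point. The map $b$ is positively homogeneous, and it is $80$-Lipschitz by (9).

If $x$ is $T$-sparse, then $b(Ux)=x$. Thus $R_t=b\circ(UR_t)$, where $UR_t$ is $40$-Lipschitz. So $R_t$ is homogeneous and

$$R_t\in\mathcal N\big(Ct^{2\kappa}\log_2^2(2m)\dim E,\ 80\big). \tag{10}$$

*Step 2: all cells.* We may assume $k\le M$. For each partition in Lemma 2, apply $R_t$ separately in every cell, and form the cascade of these $D$ maps.

The support of the residual never grows. If an index of the initial support is not crowded in some partition, its entry is removed completely at the corresponding step. Hence a $k$-sparse input leaves a $2k/t$-sparse residual.

Since $2/t\le t^{-1/2}$, we may carry out this construction successively with $k_\nu=\lfloor kt^{-\nu/2}\rfloor$ in place of $k$, for $\nu=0,\dots,2A-1$. We stop early if $k_\nu=0$. The final residual is $kt^{-A}$-sparse.

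Whenever $k_\nu\ge1$, we have $M/k_\nu\le2t^{2A}$. So the total number of maps in the cascade is bounded in terms of $A$, and every cell size $m$ satisfies $\log_2^2(2m)\le C_At$. Rules (b) and (c), together with (10), give the theorem with $c=2\kappa+1$. ∎

**Proof of Theorem 3.** Put $k_\nu=\lfloor k4^{-\nu}\rfloor$ and $L_\nu=(\nu+1)\log_2(2M/k)$. For every $\nu\ge0$ with $k_\nu\ge1$, apply Lemma 2 to $k_\nu$ with $t=8$. This gives a group of $D_\nu\le CL_\nu$ partitions whose cell sizes $m$ satisfy $\log_2(2m)\le CL_\nu$. List all these partitions in order of increasing $\nu$.

Start from $x^0=x$ and define

$$x_i^l=\operatorname{med}(-\lambda,\ x_i^{l-1},\ \lambda).$$

Here $\lambda$ is the ninth term of the decreasing rearrangement of $x^{l-1}$ on the cell of the $l$-th partition that contains $i$.

Medians and order statistics are $1$-Lipschitz in the maximum norm. Hence every $x^l$ is a $1$-Lipschitz function of $x$, however large $l$ is. The difference $w^l=x^{l-1}-x^l$ is $2$-Lipschitz in $x$ and has at most eight nonzero entries in each cell. As in the preceding proof, the residual after group $\nu$ is $k_{\nu+1}$-sparse. Therefore $x=\sum_lw^l$.

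For a partition in group $\nu$, let $G_l$ be the block diagonal matrix with one block from Lemma 1 for each cell, using

$$\mu=\frac{\eta}{64(\nu+1)^2D_\nu}.$$

Define $\Phi(x)=\sum_lG_lw^l$. A difference of two values of $w^l$ has at most sixteen nonzero entries per cell. Thus $(G_l-I)w^l$ is $32\mu$-Lipschitz in $x$, and

$$\operatorname{Lip}(\Phi-\mathrm{id})\le\frac\eta2\sum_{\nu\ge0}(\nu+1)^{-2}\le\eta .$$

The values of $\Phi$ lie in the sum of the ranges of the matrices $G_l$. This space has dimension at most

$$C\eta^{-2}\sum_\nu k_\nu(\nu+1)^4L_\nu^5\le C\eta^{-2}k\log_2^5(2M/k).\qquad∎$$

**Proof of Theorem 4.** By (7), there are integers $\nu_1>\nu_0\ge2$ with

$$(\nu_0-1)\sigma\ge\beta n(\nu_0+1+3c),\qquad \nu_1(\sigma-n\vartheta)\ge\nu_0\sigma .$$

Let $h\ge1$ be the least integer with $2^{(\nu_0+1+3c)hn}\ge m$, and put $k=2^{\nu_0hn}$. For $\nu_0\le\nu<\nu_1$, consider the band

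$$x^\nu=(P_{(\nu+1)h}-P_{\nu h})g .$$

Group its $L_\rho$-normalized Bernstein coefficients by the cubes of level $\nu h$. By (3), this identifies $V_{(\nu+1)h}$ with $\ell^M_\rho(E)$, up to uniform constants. Here $M=2^{\nu hn}$ and $E$ is an $\ell_\rho$-space of dimension $r^n2^{hn}$. Define

$$\Lambda_mg=P_{\nu_0h}g+\sum_{\nu=\nu_0}^{\nu_1-1}R_kx^\nu .$$

This map is of shrinkage type.

To bound its width, apply Theorem 2 with sparsity $2k$, $t=8^h$ and $A=\nu_1n$. Since $2kt^{-A}<1$, the resulting map $F$ fixes every $2k$-sparse vector. Thus $R_k=F\circ R_k$. The number of bands is fixed, so rules (a) and (c) give a homogeneous factorization of $\Lambda_m$ with bounded Lipschitz constants and width at most

$$Ck8^{ch}2^{hn}\le C2^{(\nu_0+1+3c)hn}\le Cm .$$

To bound the error, apply (3) on each cube of level $\nu h$. This gives

$$\|x^\nu\|_{\ell_p(E)}\le C2^{(\nu+1)hn\vartheta}2^{-\nu h\sigma}[g]_\sigma .$$

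By Theorem 1 and $n\vartheta<\sigma$,

$$\|x^\nu-R_kx^\nu\|_\rho\le C2^{(\nu+1-\nu_0)hn\vartheta-\nu h\sigma}[g]_\sigma\le C2^{-(\nu_0-1)h\sigma}[g]_\sigma .$$

By (5), the tail $g-P_{\nu_1h}g$ obeys the same bound. Finally, $2^{-(\nu_0-1)h\sigma}\le m^{-\beta}$. ∎

**Proof of Theorem 5.** *Parameters.* Put

$$\alpha'=\alpha\beta_0/\beta,\qquad \alpha^+=p+p\beta_0\alpha,\qquad \varepsilon=(\alpha-\alpha')/(c+1).$$

Choose an integer $A$ with $A\varepsilon\ge\max(\alpha,\alpha^+)$. For $i\ge1$, let

$$m_i=2^{i\alpha'},\qquad k_i=\lfloor BN2^{-(i-1)\alpha}\rfloor,\qquad t_i=\lceil2^{3+i\varepsilon}\rceil .$$

The set $\mathcal I=\{i:k_i\ge1\}$ is finite. For $i\in\mathcal I$,

$$N\le k_it_i^A,\qquad k_it_i^{-A}\le BN2^{-i\alpha^+}. \tag{11}$$

Write $\Lambda_{m_i}=b_i\circ a_i$, with intermediate space $Y_i$. Let $F_i$ be the map on $\ell^N_\rho(Y_i)$ given by Theorem 2 for $k_i$, $t_i$ and $A$.

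Let $\chi_i$ be the piecewise linear hat function with nodes $2^{i-1},2^i,2^{i+1}$ and maximum one. At most two of these functions are nonzero at any point. Their sum over $i\ge1$ is at most one, and equals one on $[2,\infty)$. Each map $\pi_i(v)=\chi_i(\|v\|_\rho)v$ is $5$-Lipschitz. Hence $v\mapsto(\pi_i(v))_i$ is $20$-Lipschitz into $\ell_\rho(L_\rho)$.

*Construction.* For $i\in\mathcal I$, apply $F_i$ to the vector $\big(a_i(\pi_i(g_l))\big)_{l\le N}$, and then apply $b_i$ to each entry. Call the result $(z^i_l)_{l\le N}$. By homogeneity and the shrinkage property,

$$z_l^i=\theta_{il}\,\chi_i(\|g_l\|_\rho)\,\Lambda_{m_i}g_l,\qquad 0\le\theta_{il}\le1. \tag{12}$$

We take $\theta_{il}=1$ whenever $F_i$ leaves the corresponding entry unchanged. Define $F(g)_l=\sum_{i\in\mathcal I}z_l^i$.

Summation over $i$ is not uniformly Lipschitz on $\ell_\rho(L_\rho)$ when $\rho>1$. However, $(z^i_l)_i$ is $2$-sparse by (12). In the decoder we may therefore replace summation by

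$$z\mapsto\sum_i(R_2z)_i,$$

which is $160$-Lipschitz by Theorem 1. Rules (a) and (b) now give a factorization of $F$ with bounded Lipschitz constants and width at most

$$C\sum_{i\in\mathcal I}k_it_i^cm_i\le CN\sum_{i\ge1}2^{-i\varepsilon}\le CN .$$

*The residual.* Let $g\in\mathcal G(\alpha,B)$ and $g'=g-F(g)$. By (12), $F(g)_l$ is obtained from $g_l$ by shrinkage, so (6) gives $[g_l']_\sigma\le[g_l]_\sigma$. Also $\|g'_l\|_\rho\le C_1\|g_l\|_\rho$ for some constant $C_1\ge1$.

For every $i\ge1$, at most $k_i$ indices $l$ have $\chi_i(\|g_l\|_\rho)\ne0$. In particular, there are none if $i\notin\mathcal I$. For $i\in\mathcal I$, Theorem 2 and (11) show that $\theta_{il}=1$ for all but $BN2^{-i\alpha^+}$ indices $l$.

Suppose that $\|g'_l\|_\rho>\lambda\ge2C_1$. Then $\|g_l\|_\rho>2$, and every $i$ with $\chi_i(\|g_l\|_\rho)\ne0$ satisfies $2^i>\lambda/(2C_1)$. There are two cases.

- One of these $i$ has $\theta_{il}\ne1$. Summing over $i$ shows that this happens for at most $CN\lambda^{-\alpha^+}$ indices $l$.
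- All these $i$ have $\theta_{il}=1$. Then $g'_l=\sum_i\chi_i(\|g_l\|_\rho)(g_l-\Lambda_{m_i}g_l)$, and Theorem 4 gives $\lambda\le C\lambda^{-\alpha'\beta}[g_l]_\sigma$. Since $\sum_l[g_l]^p_\sigma\le BN$, this happens for at most $CN\lambda^{-p(1+\alpha'\beta)}=CN\lambda^{-\alpha^+}$ indices.

For $1\le\lambda<2C_1$, the trivial bound $N$ suffices. ∎

**Proof of Theorem 6.** For the upper bound, it is enough to obtain, for every $J\ge0$, error $C2^{-Js}$ with dimension $C2^{Jn}$ and bounded Lipschitz constants. Other dimensions are handled by adding unused coordinates, and bounded $N$ by the zero map.

If $p\ge\rho$, the projection $P_J$ suffices, by (3) and (4).

*The case $p<\rho<\infty$.* Put $N=2^{Jn}$, and let $x_1,\dots,x_N$ be the lower corners of the cubes of level $J$. The map

$$\mathcal Tv=\big(2^{Js}v(x_l+2^{-J}\,\cdot)\big)_{l\le N}$$

is $2^{Js}N^{1/\rho}$ times an isometry of $L_\rho(\Omega)$ onto $\ell^N_\rho(L_\rho(\Omega))$. Conjugation by $\mathcal T$ preserves $\mathcal N(W,L)$, because the code can be rescaled by the same factor.

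For $f\in K$, let $g=\mathcal T(f-P_Jf)$. By (4),

$$\sum_l[g_l]_\sigma^p\le\sum_{j\ge0}2^{j\sigma p}\,2^{Jsp}N\|\Delta_{J+j}f\|_p^p\le CN\sum_{j\ge0}2^{-j(s-\sigma)p}\le CN .$$

Since $P_0g_l=0$, (5) gives $\|g_l\|_\rho\le C[g_l]_\sigma$. Hence $g\in\mathcal G(p,B)$ for a fixed $B$.

Apply Theorem 5 repeatedly. The exponents satisfy $\alpha_0=p$ and $\alpha_{\nu+1}=p+p\beta_0\alpha_\nu$. By (7),

$$\lim_{\nu\to\infty}\frac1{\alpha_\nu}=\Big(\frac1p-\beta_0\Big)_+<\frac1\rho .$$

After a number of layers independent of $J$, the exponent therefore exceeds $\rho$. Integrating the distribution function of the final residual $g'$ gives $\sum_l\|g'_l\|_\rho^\rho\le CN$. Thus $\|\mathcal T^{-1}g'\|_\rho\le C2^{-Js}$.

The required map is the cascade of $P_J$ and the conjugated layers. By rule (c), it belongs to $\mathcal N(C2^{Jn},C)$. This also proves the two additional assertions of the theorem.

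*The case $p<\rho=\infty$.* For $v\in V_j$, let $|v|_j$ be the largest modulus of its Bernstein coefficients of level $j$. Subdivision replaces Bernstein coefficients by convex combinations of them, so

$$\|v\|_\infty\le|v|_{j+1}\le|v|_j\le C\|v\|_\infty\qquad(v\in V_j). \tag{13}$$

We use a soft form of the push-the-error algorithm [DP06]. Fix $0<\tau<s-n/p$, and put

$$\lambda_J=0,\qquad \lambda_j=\lambda_{j-1}+2^{-Js}2^{-\tau(j-J)}\quad(j>J).$$

For $f\in K$, set $g_J=P_Jf$. For $j>J$, define

$$g_j=\operatorname{med}\big(P_jf-\lambda_j,\ g_{j-1},\ P_jf+\lambda_j\big),\qquad z_j=g_j-g_{j-1},$$

where the median is taken coefficient by coefficient at level $j$. Then $|P_jf-g_j|_j\le\lambda_j$.

For a second input $f'$, (13) gives

$$|g_j-g_j'|_j\le\max\big(|g_{j-1}-g'_{j-1}|_{j-1},\ |P_j(f-f')|_j\big).$$

By induction, there is $C_1\ge1$ such that, for all $j>J$,

$$|g_j-g'_j|_j\le C_1\|f-f'\|_\infty,\qquad |z_j-z'_j|_j\le2C_1\|f-f'\|_\infty. \tag{14}$$

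Next, $P_jf-g_{j-1}=\Delta_{j-1}f+(P_{j-1}f-g_{j-1})$. A coefficient of $z_j$ can therefore be nonzero only if the corresponding coefficient of $\Delta_{j-1}f$ exceeds $\lambda_j-\lambda_{j-1}$ in modulus. By (3) and (4), the $p$-th powers of the moduli of the latter coefficients sum to at most $C2^{j(n-sp)}$. Hence $z_j$ is $k_j$-sparse, where

$$k_j=\min\big(\dim V_j,\ \lfloor C2^{Jn}2^{-(j-J)(sp-n-\tau p)}\rfloor\big).$$

In particular, $k_j=0$ for large $j$. So $g_j$ is eventually equal to a function $g(f)$. Letting $j\to\infty$ and using (5), we get $\|f-g(f)\|_\infty\le C2^{-Js}$.

For each $j>J$ with $k_j\ge1$, apply Theorem 3 to the coefficients of level $j$, with $\eta_j=(8C_1)^{-1}(j-J)^{-2}$. Call the resulting map $\Phi_j$, and define

$$a(f)=P_Jf+\sum_j\Phi_j(z_j).$$

Since $\log_2(2\dim V_j/k_j)\le C(j-J)$, the values of $a$ lie in a fixed subspace $Y\subset L_\infty$ with

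$$\dim Y\le C2^{Jn}+C\sum_{j>J}k_j(j-J)^9\le C2^{Jn}.$$

Give $Y$ the uniform norm. By (14), the map $a-g$ is $\frac12$-Lipschitz on $K$. It follows that $a$ is $(C_1+\frac12)$-Lipschitz and that

$$\|f-f'\|_\infty\le2\|a(f)-a(f')\|_\infty+C2^{-Js}\qquad(f,f'\in K). \tag{15}$$

As $s>n/p$, the set $K$ is a bounded family of continuous functions. Define the decoder by McShane's formula [M34]:

$$b(y)(x)=\inf_{f'\in K}\big(f'(x)+2\|y-a(f')\|_\infty\big).$$

The function $b(y)$ is bounded and upper semicontinuous, and $b:Y\to L_\infty$ is $2$-Lipschitz. Taking $f'=f$ gives $b(a(f))\le f$, while (15) gives $b(a(f))\ge f-C2^{-Js}$. This completes the upper bound.

*The lower bound.* This is known for continuous maps [DHM89], [S24]. We include the argument for completeness.

Let $j$ be least with $2^{jn}\ge2N+1$. Place rescaled copies $\phi_1,\dots,\phi_{2N+1}$ of a fixed smooth bump of height one in distinct cubes of level $j$. If all $|y_i|\le1$, then $\omega_r(\sum y_i\phi_i,t)_p\le C\min(1,2^jt)^r$. Hence

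$$f_y=c_12^{-js}\sum_iy_i\phi_i\in K$$

for a fixed $c_1>0$.

Let $\mathbb S$ be a Euclidean unit sphere in the space of univariate polynomials of degree at most $N$. Every $w\in\mathbb S$ is nonzero at $N+1$ or more of the points $1,\dots,2N+1$. By compactness, there is $\varepsilon>0$ such that at least $N+1$ of these values always have modulus at least $\varepsilon$.

Put $y_i(w)=\operatorname{med}(-1,w(i)/\varepsilon,1)$. The map $w\mapsto f_{y(w)}$ is odd and continuous. For any continuous $a:K\to\mathbb R^N$, the Borsuk–Ulam theorem gives $w$ with $a(f_{y(w)})=a(-f_{y(w)})$. Every decoder then has error at least

$$\|f_{y(w)}\|_\rho\ge\|f_{y(w)}\|_1\ge c_0N^{-s/n}$$

on one of these two functions. ∎

**Proof of Corollary 1.** After a dilation and a translation, we may assume that $\overline{\mathcal O}$ lies in the interior of $\Omega$. Rychkov's linear extension operator is bounded on all Besov and Triebel–Lizorkin spaces of $\mathcal O$ simultaneously [R99]. Follow it by a smooth cutoff equal to one near $\overline{\mathcal O}$ and supported inside $\Omega$, by periodization, and by $(I-\Delta)^{s_0/2}$. Call the composite $U$.

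By the lifting property on the torus [ST87], $U$ maps $H^{s_0}_\rho(\mathcal O)$ boundedly into $L_\rho(\Omega)$, and $B^{s_1}_{pq}(\mathcal O)$ boundedly into $B^{s_1-s_0}_{pq}(\Omega)$. The two definitions of the last space agree because $s_1-s_0>n(1/p-1)_+$.

Let $U'$ be $(I-\Delta)^{-s_0/2}$ followed by restriction to $\mathcal O$. It is bounded from $L_\rho(\Omega)$ to $H^{s_0}_\rho(\mathcal O)$, and $U'U=\mathrm{id}$. Rescale $U$ and $U'$ so that $U$ maps the Besov unit ball into the Besov unit ball. Then $a\circ U$ and $U'\circ b$ are the required maps, with $a,b$ from Theorem 6. ∎

## 8. Concluding remarks

Theorem 6 shows that stable and continuous compression have the same order throughout the range (2). For $\rho<\infty$ it also controls perturbations of both the data and the code. If $f\in K$ is observed as $\tilde f\in L_\rho$, and $a(\tilde f)$ is stored as $y$, then

$$\|f-b(y)\|_\rho\le C_0N^{-s/n}+\gamma_0^2\|f-\tilde f\|_\rho+\gamma_0\|y-a(\tilde f)\|.$$

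Three refinements remain open.

1. Our constant $\gamma_0$ grows as $s$ approaches $n\vartheta$. We do not know whether an absolute constant suffices, as it does in $L_2$.
2. For $\rho=\infty$ our encoder is Lipschitz on $K$, which is what (1) requires. We have not extended it to all of $L_\infty$.
3. For $\rho=1$ and $\rho=\infty$, we do not know whether the norm on the code can be the standard $\ell_\rho$-norm.
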